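# Mean–Variance Optimal LQG Control up to an Additive Constant and the Attainable Limit Laws of the Random Return

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear quadratic Gaussian (LQG) controller minimizes the expected cumulative cost, or return, and ignores its variability. We determine how far this variability can be reduced by arbitrary causal output feedback. We assume positive definite weights and noise covariances, a stationary Kalman filter, and a non-degeneracy condition that is checked by computing one number. For every $\lambda$ in an open interval starting at the LQG cost rate, the least variance of a $T$-step return $G_T$ with mean at most $\lambda T$ is
$$Tf(\lambda)+\tfrac12 f''(\lambda)\,\sigma^2\log T+O(1).$$
Both coefficients are given by Riccati and Lyapunov equations of twice the state dimension. An explicit gain-scheduled controller is optimal up to an additive constant, whereas every affine controller loses an amount proportional to $T$. We also prove a convolution theorem: a law is the limit of $(G_T-\lambda T)/\sqrt T$ under some sequence of policies if and only if it is the convolution of $\mathcal N(0,f(\lambda))$ with another law. Finally, we find the optimal discounted mean–variance value to first order as the discount factor tends to one.

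## 1. Introduction

Linear quadratic control is the standard model for feedback design under noise, and its expected return is completely understood. Two controllers with nearly the same expected return can nevertheless have very different return distributions. Sain (1966) therefore proposed minimizing the variance of the return subject to a constraint on its mean.

Distributional LQR has renewed interest in this problem. Wang et al. (2023) represented the random return of a linear gain. Teng, Wang and Gao (2026) computed its variance exactly and gave a gradient method that reaches stationarity for a penalized mean–variance objective. These results concern a static gain acting on a measured state. They do not identify the best possible trade-off, either in that setting or when the state is measured with noise. This paper treats noisy measurements and asks:

> *What is the least return variance that any causal controller can achieve at a given mean, which controller achieves it, and which return distributions can be produced at all?*

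The starting point is a time reversal. Given the measurements, the state is a linear system running backward in time. The two-term variance calculation of Teng et al. applies to this reversed system for every policy, linear or not. It isolates a *hidden* variance, which is an ordinary quadratic cost. The remaining *visible* variance can be removed by feedback, and we find the price of removing it up to a constant.

### 1.1 Contributions

Our tool is an exact variance formula for arbitrary policies (Theorem 1). Under the LQG hypotheses of Assumption 1 and the non-degeneracy condition of Assumption 2, we prove the following.

1. We determine the optimal finite-horizon mean–variance value, and the least variance at each mean rate in an open interval, up to an error bounded in the horizon. Algorithm 1 attains both (Theorem 2). Affine policies, even with unlimited memory, are worse by a term linear in the horizon (Proposition 2).
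2. At the same mean rates, we characterize all limit laws of the centered and normalized return (Theorem 3).
3. We find the first-order optimal value of the discounted objective as the discount factor tends to one (Theorem 4).

### 1.2 Related work

Bijl et al. (2016) and Teng et al. (2026) evaluate the variance for fixed linear controllers. The closest precursor of Theorem 1 is Liberty and Hartwig (1976), who showed that the cumulants of the LQG cost, conditioned on the measurements, are quadratic in the state estimates. Our recursive form uses the smoother of Rauch, Tung and Striebel (1965) and is related to the filters of Elliott and Krishnamurthy (1999). To our knowledge, Theorems 2–4 have no counterpart in this literature.

Other risk-aware designs obtain Riccati solutions by changing the criterion. Examples are the exponential cost (Jacobson 1973; Bensoussan and van Schuppen 1985) and sums of one-step predictive variances (Tsiamis et al. 2021; Koumpis et al. 2022; Wei et al. 2026). Their optimal controllers are affine. For the variance of the total reward in finite Markov decision processes, Mannor and Tsitsiklis (2011) showed that dependence on the accumulated reward helps and that the problem is NP-hard.

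Two ideas come from other fields. Spreading each observed deviation evenly over the remaining time is the self-adjusting rule of Jasin (2014) in revenue management. In that setting, Wang and Wang (2022) proved constant regret for re-solving and a logarithmic gap to the fluid bound. The form of Theorem 3 is modeled on the convolution theorem of Hájek (1970) for estimators.

Section 2 states the problem and Section 3 derives the variance formula. Section 4 gives the main results, Section 5 works out a case study, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminary and problem statement

**Notation.** We write $|z|_P^2=z^\top Pz$, and $\|\cdot\|_k$ for the $L^k$ norm. The notation $Z=O_*(b)$ means that $\|Z\|_k=O(b)$ for every finite $k$. Implied constants may depend on the problem data, the risk coefficient and $k$. They do not depend on time, the horizon or the discount factor. The symbol $\rho$ denotes a constant in $(0,1)$. We use the following consequence of the inequality of Burkholder (1973): for martingale differences $m_i$ and $k\ge2$,
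$$\Big\|\max_{s\le t}\Big|\sum_{i\le s}m_i\Big|\Big\|_k\le L_k\Big(\sum_{i\le t}\|m_i\|_k^2\Big)^{1/2}.\tag{1}$$

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_t\in\mathbb R^n.\tag{2}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable. The weights $Q,R$ and the covariances $\Sigma,\Sigma_v$ are positive definite. The variables $w_t\sim\mathcal N(0,\Sigma)$, $v_t\sim\mathcal N(0,\Sigma_v)$ and $x_0\sim\mathcal N(x,\Pi)$ are independent. Here $\Pi\succ0$ is the stabilizing solution of
$$\Pi=A\bar\Pi A^\top+\Sigma,\qquad \bar\Pi=(\Pi^{-1}+C^\top\Sigma_v^{-1}C)^{-1}.$$

Let $\mathcal F_t$ be generated by $y_0,\dots,y_t$ and an independent random seed. A *policy* is any sequence of $\mathcal F_t$-measurable inputs $u_t$.

### 2.1 Kalman filter and backward smoother

The filter starts from $\hat x_0=x$ and is given by
$$\varepsilon_t=\bar\Pi C^\top\Sigma_v^{-1}(y_t-C\hat x_t),\qquad \bar x_t=\hat x_t+\varepsilon_t,\qquad \hat x_{t+1}=A\bar x_t+Bu_t.$$
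Put $e_t=x_t-\hat x_t$, $\bar e_t=x_t-\bar x_t$ and $W=\Pi-\bar\Pi$. The following facts are standard (Anderson and Moore 1979).

- The errors and the innovations $y_t-C\hat x_t$ are jointly Gaussian and do not depend on the policy.
- The innovations are i.i.d. Together with the seed, those up to time $t$ generate $\mathcal F_t$. Also, $\varepsilon_t\sim\mathcal N(0,W)$.
- The errors $\bar e_t\sim\mathcal N(0,\bar\Pi)$ and $e_{t+1}=A\bar e_t+w_t\sim\mathcal N(0,\Pi)$ are jointly independent of $\mathcal F_t$.

Define $S=\bar\Pi A^\top\Pi^{-1}$, $\Delta=\bar\Pi-S\Pi S^\top$ and $\eta_t=\bar e_t-Se_{t+1}$. Then
$$e_t=\varepsilon_t+\eta_t+Se_{t+1}.\tag{3}$$
Let $\mathcal G_{t+1}$ be generated by $\mathcal F_t$, $e_{t+1}$ and $(w_s,v_s)_{s>t}$. It contains $\mathcal F_\infty$, and it makes $e_s,\bar e_s,\eta_s$ measurable for all $s>t$.

**Lemma 1.** *The vector $\eta_t\sim\mathcal N(0,\Delta)$ is independent of $\mathcal G_{t+1}$. Moreover, $\Delta\succ0$ and $S$ is stable.*

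*Proof.* We have $\operatorname{Cov}(\eta_t,e_{t+1})=\bar\Pi A^\top-S\Pi=0$. The pair $(\eta_t,e_{t+1})$ is independent of $\mathcal F_t$ and the later noises, which proves the first claim. Next, $\Delta=(I-SA)\bar\Pi(I-SA)^\top+S\Sigma S^\top\succ0$. Stability follows from $\Pi-S\Pi S^\top=W+\Delta\succ0$. ∎

### 2.2 Problem statement

The random return is $G_T=\sum_{t<T}(|x_t|_Q^2+|u_t|_R^2)$. A policy is *admissible* if $\mathbb E[G_T^2]<\infty$. For a risk coefficient $\alpha>0$, let $J_T=\mathbb E[G_T]+\alpha\operatorname{Var}[G_T]$. We study
$$J_T^*(\alpha)=\inf J_T,\qquad V_T^*(\lambda)=\inf\{\operatorname{Var}[G_T]:\mathbb E[G_T]\le\lambda T\},$$
where both infima are over all admissible policies.

## 3. Variance of the random return

Starting from $H_{-1}=0$ and $p_{-1}=0$, define
$$H_t=Q+S^\top H_{t-1}S,\qquad p_t=S^\top p_{t-1}+Q\hat x_t+H_t\varepsilon_t.\tag{4}$$
Then $H_t=H+O(\rho^t)$, where $H=Q+S^\top HS$. The vector $p_t$ is known to the controller. It measures the sensitivity of the cost incurred so far to the current estimation error. Set
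$$\begin{aligned}
c_t&=|\bar x_t|_Q^2+|u_t|_R^2+\operatorname{tr}(Q\bar\Pi),\\
r_t&=2p_{t-1}^\top S\varepsilon_t+|\varepsilon_t|^2_{H_t-Q}-\operatorname{tr}((H_t-Q)W),\\
a_t&=2p_t^\top\bar e_t+|\bar e_t|^2_{H_t}-\operatorname{tr}(H_t\bar\Pi),\\
d_t&=2\eta_t^\top(p_t+H_tSe_{t+1})+|\eta_t|^2_{H_t}-\operatorname{tr}(H_t\Delta),
\end{aligned}$$
with $a_{-1}=d_{-1}=0$. Here $c_t$ estimates the current stage cost, and $r_t$ revises the estimates of earlier ones.

**Proposition 1.** *For every policy and every $t\ge0$,*
$$|x_t|_Q^2+|u_t|_R^2=c_t+r_t+a_t-a_{t-1}+d_{t-1}.\tag{5}$$

*Proof.* Let $\tilde a_t,\tilde d_t$ denote $a_t,d_t$ without their trace terms. Substituting $\bar e_{t-1}=Se_t+\eta_{t-1}$ gives
$$\tilde a_{t-1}=|e_t|^2_{H_t-Q}+2p_{t-1}^\top Se_t+\tilde d_{t-1},$$
which is trivial for $t=0$. Add $|\hat x_t+e_t|_Q^2$ and substitute $e_t=\varepsilon_t+\bar e_t$. By (4),
$$\tilde a_{t-1}+|x_t|_Q^2=\tilde a_t+|\bar x_t|_Q^2+2p_{t-1}^\top S\varepsilon_t+|\varepsilon_t|^2_{H_t-Q}+\tilde d_{t-1}.$$
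The trace terms match because $\operatorname{tr}(H_{t-1}(\bar\Pi-\Delta))=\operatorname{tr}((H_t-Q)(\bar\Pi+W))$. ∎

**Theorem 1.** *Under Assumption 1, every admissible policy satisfies*
$$\mathbb E[G_T\mid\mathcal F_{T-1}]=M_T:=\sum_{t<T}(c_t+r_t)$$
*and*
$$\operatorname{Var}[G_T]=\operatorname{Var}[M_T]+\sum_{t=0}^{T-2}\big(4\mathbb E|p_t|_\Delta^2+\chi_t\big)+4\mathbb E|p_{T-1}|^2_{\bar\Pi}+2\operatorname{tr}\big((H_{T-1}\bar\Pi)^2\big),\tag{6}$$
*where $\chi_t=2\operatorname{tr}((H_t\Delta)^2)+4\operatorname{tr}(\Delta H_tS\Pi S^\top H_t)$.*

*Proof.* Summing (5) gives $G_T=M_T+a_{T-1}+\sum_{t\le T-2}d_t$. By Lemma 1, $\mathbb E[d_t\mid\mathcal G_{t+1}]=0$ and
$$\mathbb E[d_t^2\mid\mathcal G_{t+1}]=2\operatorname{tr}((H_t\Delta)^2)+4|p_t+H_tSe_{t+1}|_\Delta^2.\tag{7}$$
Since $e_{t+1}$ is independent of $p_t$, this has expectation $4\mathbb E|p_t|^2_\Delta+\chi_t$. Given $\mathcal F_{T-1}$, the term $a_{T-1}$ has mean zero and variance $4|p_{T-1}|^2_{\bar\Pi}+2\operatorname{tr}((H_{T-1}\bar\Pi)^2)$. For $t\le T-2$, the variables $M_T$, $a_{T-1}$ and $d_s$ with $s>t$ are $\mathcal G_{t+1}$-measurable. All terms are therefore orthogonal, also conditionally on $\mathcal F_{T-1}$. ∎

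We call $\operatorname{Var}[M_T]$ the visible variance and the rest of (6) the hidden variance.

## 4. Mean–variance optimal control

### 4.1 A Riccati equation for the hidden variance

The vector $z_t=(\bar x_t,p_t)\in\mathbb R^{2n}$ is observed and satisfies
$$z_{t+1}=\mathcal Az_t+\mathcal Bu_t+\mathcal D_{t+1}\varepsilon_{t+1},$$
where
$$\mathcal A=\begin{bmatrix}A&0\\QA&S^\top\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}B\\QB\end{bmatrix},\qquad\mathcal D_t=\begin{bmatrix}I\\H_t\end{bmatrix}.$$
Let $\mathcal D$ and $\chi$ be the limits of $\mathcal D_t$ and $\chi_t$. For $\alpha\ge0$, put $Q_\alpha=\operatorname{diag}(Q,4\alpha\Delta)$. Since $S$ is stable, $(\mathcal A,\mathcal B)$ is stabilizable and $(\mathcal A,Q_\alpha)$ is detectable. Hence the Riccati equation
$$P=Q_\alpha+K^\top RK+F^\top PF,$$
$$\Lambda=R+\mathcal B^\top P\mathcal B,\qquad K=-\Lambda^{-1}\mathcal B^\top P\mathcal A,\qquad F=\mathcal A+\mathcal BK$$
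has a unique stabilizing solution. By the implicit function theorem it is smooth in $\alpha\ge0$. We write $P_\alpha$, $K_\alpha$, and so on when the dependence matters. Let
$$X=FXF^\top+\mathcal DW\mathcal D^\top,\qquad Y=Q_0+K^\top RK+F^\top YF.$$
The mean rate and the hidden variance rate of the gain $K_\alpha$ are
$$\lambda(\alpha)=\operatorname{tr}(Q\bar\Pi)+\operatorname{tr}(\mathcal D^\top Y\mathcal DW),\qquad h(\alpha)=\chi+\operatorname{tr}(\operatorname{diag}(0,4\Delta)X).$$
Their weighted sum is
$$j(\alpha)=\lambda(\alpha)+\alpha h(\alpha)=\operatorname{tr}(Q\bar\Pi)+\alpha\chi+\operatorname{tr}(\mathcal D^\top P\mathcal DW).$$
Finally, define
$$N=RK+\mathcal B^\top YF,\qquad U=\mathcal D^\top YF+[\,0\ \ S^\top],\qquad\Omega=\mathcal D^\top Y\mathcal D+H-Q,$$
$$\kappa=\operatorname{tr}(\Lambda^{-1}NXN^\top),\qquad\sigma^2=2\operatorname{tr}((\Omega W)^2)+4\operatorname{tr}(U^\top WUX).$$
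Equation (15) below shows that $\sigma^2$ is the visible variance rate of $K_\alpha$.

**Lemma 2.** *For $\alpha>0$,*
$$\frac{dK}{d\alpha}=\frac{\Lambda^{-1}N}{\alpha},\qquad\lambda'(\alpha)=\frac{2\kappa}{\alpha},\qquad h'(\alpha)=-\frac{2\kappa}{\alpha^2}.$$
*If $\kappa$ vanishes at one $\alpha>0$, it vanishes at every $\alpha>0$.*

*Proof.* See Appendix A. ∎

**Assumption 2.** We have $\kappa>0$ for one, and hence every, $\alpha>0$.

This excludes only the case in which $h$ is constant, so that the LQG controller already minimizes the hidden variance rate. Section 5 verifies it for all scalar plants with $ABC\ne0$.

Under Assumption 2, the map $\alpha\mapsto\lambda(\alpha)$ is a smooth increasing bijection from $(0,\infty)$ onto an open interval. The left endpoint is the LQG cost rate $\lambda(0)$. On this interval, define the *frontier* $f$ by $f(\lambda(\alpha))=h(\alpha)$. Lemma 2 gives
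$$f'=-1/\alpha,\qquad f''=1/(2\alpha\kappa).$$
We write $K^\ell,F^\ell,Y^\ell,U^\ell,\Omega^\ell$ for the matrices at the risk coefficient whose mean rate is $\ell$.

### 4.2 Gain scheduling along the frontier

Fix $\alpha>0$ and $\lambda=\lambda(\alpha)$. Since $Q_\alpha\succ0$, the matrix $F$ is a strict contraction in the norm $|\cdot|_P$. Choose a small interval $\mathcal I=[\lambda-\delta_0,\lambda+\delta_0]$ in the domain of $f$ on which every $F^\ell$ is a strict contraction in this same norm.

**Algorithm 1 (frontier scheduling).** The inputs are the horizon $T$ and a target $\ell_0$ with $|\ell_0-\lambda|\le\delta_0/2$. Set $\ell_{-1}=\ell_0$. For $t=0,1,\dots,T-1$:

1. Apply $u_t=K^{\ell_t}z_t$. Stop if $t=T-1$.
2. Observe $y_{t+1}$, update $z_{t+1}$, and compute
$$s_{t+1}=c_t+r_{t+1}+|z_{t+1}|^2_{Y^{\ell_t}}-|z_t|^2_{Y^{\ell_{t-1}}}-\ell_t.$$
3. Propose the target $\ell_t-s_{t+1}/(T-t-1)$. Accept it as $\ell_{t+1}$ if it and all earlier proposals lie in $\mathcal I$. Otherwise set $\ell_{t+1}=\ell_t$.

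The quantity $s_{t+1}$ is a temporal-difference error. After an unexpectedly high cost, the controller moves to a cheaper gain. After a low one, it spends the surplus on reducing hidden variance. It stores $2n+2$ real numbers, a clock and a flag.

### 4.3 Optimality up to an additive constant

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix $\alpha>0$, and evaluate $\lambda$, $\kappa$ and $\sigma^2$ at $\alpha$. As $T\to\infty$,*
$$J_T^*(\alpha)=Tj(\alpha)+\frac{\sigma^2}{4\kappa}\log T+O(1),\tag{8}$$
$$V_T^*(\lambda)=Tf(\lambda)+\tfrac12f''(\lambda)\,\sigma^2\log T+O(1).\tag{9}$$
*Algorithm 1 attains (8) with $\ell_0=\lambda$. With $\ell_0=\lambda-L/T$ for a suitable constant $L$, it meets the mean constraint and attains (9).*

*Proof.* See Appendix B. ∎

The fixed gain $K_\alpha$ has variance $T(f(\lambda)+\sigma^2)+o(T)$. Scheduling replaces the term $T\sigma^2$ by a logarithmic one, and no policy can improve its coefficient.

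Nonlinearity is necessary for this. Call a policy *affine* if, for each value of the seed, every $u_t$ is affine in $y_0,\dots,y_t$.

**Proposition 2.** *Under Assumption 1, every admissible affine policy satisfies*
$$J_T\ge T\big(j(\alpha)+2\alpha\operatorname{tr}((HW)^2)\big)-O(1),$$
*uniformly in the policy. Under Assumption 2, the trace is positive.*

*Proof.* See Appendix C. ∎

**Remark 1.** The leading term of (8) does not need Assumption 2. The lower bound is (13) below. For the upper bound, use $K_\alpha$ and enlarge the last input so that $M_T$ becomes $\max\{M_T^\circ,\lambda T+T^{3/4}\}$, where $M_T^\circ$ is its value under $K_\alpha$. This leaves the hidden variance unchanged. By (15) and (1), $M_T^\circ-\lambda T=O_*(\sqrt T)$, so $\operatorname{Var}[M_T]\to0$. Hence $J_T^*(\alpha)=Tj(\alpha)+O(T^{3/4})$.

### 4.4 Attainable return distributions

The frontier determines the whole set of limit laws.

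**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\lambda=\lambda(\alpha)$ with $\alpha>0$. For a probability law $\mu$ on $\mathbb R$, the following are equivalent.*

1. *There is a sequence of policies, one for each horizon, under which $(G_T-\lambda T)/\sqrt T$ converges in distribution to $\mu$.*
2. *There is a probability law $\nu$ with $\mu=\mathcal N(0,f(\lambda))*\nu$.*

*No moment condition is imposed on the policies. Algorithm 1 with $\ell_0=\lambda$ gives the limit $\mathcal N(0,f(\lambda))$.*

*Proof.* See Appendix D. ∎

Convolving a centered Gaussian with another law cannot increase the mass of a symmetric interval (Anderson 1955). Among the attainable limit laws, that of Algorithm 1 therefore minimizes the expectation of every loss that is nondecreasing in the absolute deviation.

### 4.5 Discounted return

Let $G^\gamma=\sum_{t\ge0}\gamma^t(|x_t|_Q^2+|u_t|_R^2)$ with $\gamma\in(0,1)$. This is the return considered by Teng et al. (2026).

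**Theorem 4.** *Under Assumptions 1 and 2, for every $\alpha>0$,*
$$\lim_{\gamma\uparrow1}\,(1-\gamma)\inf\big(\mathbb E[G^\gamma]+\alpha\operatorname{Var}[G^\gamma]\big)=\frac1\alpha\int_0^\alpha j(\beta)\,d\beta,$$
*where the infimum is over all policies with $\mathbb E[(G^\gamma)^2]<\infty$.*

*Proof.* See Appendix E. ∎

The integral appears because the effective risk coefficient at time $t$ is $\alpha\gamma^t$.

## 5. Case study: scalar plants

Every scalar plant with $ABC\ne0$ satisfies Assumption 2. To see this, note that any stabilizing gain has hidden variance rate at least $h_{\min}=\chi+4\Delta H^2W$. The gain enforcing $Sp_t+Q\hat x_{t+1}=0$ has a nilpotent closed loop and attains $h_{\min}$. Comparing $K_\alpha$ with this gain gives $h(\alpha)\to h_{\min}$ as $\alpha\to\infty$.

Under LQG control, the regulator pole $\varphi$ is nonzero and has the sign of $A$, as does $S$. In steady state,
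$$p_t=H\varepsilon_t+(SH+Q\varphi)\varepsilon_{t-1}+\cdots,$$
with $SH+Q\varphi\ne0$ and $W>0$. Thus $h(0)>h_{\min}$, and $h$ is not constant.

For an exact example, take $A=B=C=Q=\Sigma=1$ and $R=\Sigma_v=2$. Then
$$\Pi=2,\quad\bar\Pi=W=1,\quad S=\Delta=\tfrac12,\quad H=\tfrac43,\quad\chi=\tfrac83.$$
The LQG controller is $u_t=-\bar x_t/2$, for which
$$X=\begin{bmatrix}4/3&20/9\\20/9&116/27\end{bmatrix},\qquad\lambda(0)=3,\qquad h(0)=\tfrac{304}{27},\qquad\sigma^2(0)=\tfrac{794}{27}.$$
Its variance rate is $122/3\approx40.7$. By Theorem 2, an arbitrarily small increase of the mean rate permits a variance rate below $304/27\approx11.3$, a reduction of more than 72%. As $\alpha$ grows, the frontier decreases to $56/9\approx6.2$. By Proposition 2, affine policies stay at least $32/9\approx3.6$ above the frontier.

## 6. Conclusion

For non-degenerate LQG systems with a stationary filter, we determined the finite-horizon mean–variance optimum over all causal policies up to an additive constant, and gave a controller that attains it. The same frontier describes all limit laws of the return at interior mean rates, and the discounted optimum to first order.

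The results are asymptotic, and we have not estimated the additive constant. They require positive definite measurement noise, and they do not address optimization over static gains. Variance also penalizes low costs, so no optimality for upper-tail criteria is claimed. Second-order terms at the endpoints of the frontier and in the discounted problem are not determined here.

## Appendix A: Proof of Lemma 2

Dots denote derivatives in $\alpha$. Differentiating the Riccati equation and using $RK+\mathcal B^\top PF=0$ gives
$$\dot P=\operatorname{diag}(0,4\Delta)+F^\top\dot PF.$$
Hence $P=Y+\alpha\dot P$, $j'=h$ and $N=-\alpha\mathcal B^\top\dot PF$. Differentiating $RK+\mathcal B^\top PF=0$ gives $\Lambda\dot K=N/\alpha$. Next,
$$\dot Y=\dot K^\top N+N^\top\dot K+F^\top\dot YF,$$
so $\lambda'=2\operatorname{tr}(\dot K^\top NX)=2\kappa/\alpha$. The identities $j=\lambda+\alpha h$ and $j'=h$ give $h'=-\lambda'/\alpha$.

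Suppose $\kappa=0$ at some $\alpha>0$. Then $N$ vanishes on the range of $X$. This subspace is $F$-invariant and contains the range of $\mathcal DW$. For $\beta>0$, the cost matrix of $K_\alpha$ under the weight $Q_\beta$ is $Y+\beta\dot P$, and
$$RK+\mathcal B^\top(Y+\beta\dot P)F=(1-\beta/\alpha)N.$$
For $z$ in the range of $X$, the decaying trajectory $F^tz$ therefore satisfies the first-order conditions of the deterministic LQ problem with weight $Q_\beta$, with costate $(Y+\beta\dot P)F^tz$. That problem is convex, so $|z|^2_{P_\beta}=|z|^2_{Y+\beta\dot P}$. It follows that $j(\beta)=\lambda(\alpha)+\beta h(\alpha)$ for all $\beta>0$. Thus $h=j'$ is constant and $\kappa\equiv0$. ∎

## Appendix B: Proof of Theorem 2

Throughout, $\theta_t=1/(T-t)$ for $0\le t<T$. We use
$$\sum_{t<T}\theta_t=\log T+O(1),\qquad\sum_{s\le t}\theta_s^2\le\theta_t+\theta_t^2,\qquad\sum_{t<T}\theta_t^{3/2}=O(1).$$

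### B.1 Reduction to a tracking problem

Put $g_t=u_t-Kz_t$. Completing the square gives
$$|z_t|^2_{Q_\alpha}+|u_t|_R^2=|z_t|_P^2-|\mathcal Az_t+\mathcal Bu_t|_P^2+|g_t|_\Lambda^2.\tag{10}$$
Together with Theorem 1, this yields
$$J_T=Tj+\mathbb E\sum_{t<T}|g_t|_\Lambda^2-\mathbb E|z_T|_P^2+4\alpha\mathbb E|p_{T-1}|^2_{\bar\Pi-\Delta}+\alpha\operatorname{Var}[M_T]+O(1).\tag{11}$$
The $O(1)$ term does not depend on the policy, and $\bar\Pi-\Delta\succeq0$.

The *response* to a sequence $(b_t)$ is defined by $\zeta_0=0$ and $\zeta_{t+1}=F\zeta_t+\mathcal Bb_t$. Stability gives $\sum_{t\le T}|\zeta_t|^2=O(\sum_{t<T}|b_t|^2)$. Since $Q_\alpha,R\succ0$, identity (10) gives, for some $L_0>0$,
$$\sum_{t<T}|b_t|_\Lambda^2-|\zeta_T|_P^2=\sum_{t<T}\big(|\zeta_t|^2_{Q_\alpha}+|K\zeta_t+b_t|_R^2\big)\ge L_0\sum_{t<T}|b_t|^2.\tag{12}$$

A superscript $\circ$ denotes quantities under the fixed gain $K$ with the same noise. Then $z_t^\circ=O_*(1)$, and $\tilde z=z-z^\circ$ is the response to $g$. Write $D_0=\mathbb E\sum|g_t|^2$. By (12),
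$$\mathbb E\sum_{t<T}|g_t|_\Lambda^2-\mathbb E|z_T|^2_P\ge L_0D_0-O(1+\sqrt{D_0})\ge-O(1).$$
Hence, uniformly over admissible policies,
$$J_T\ge Tj+\alpha\operatorname{Var}[M_T]-O(1).\tag{13}$$

Next define
$$\xi_t(\ell,z)=2\varepsilon_t^\top U^\ell z+|\varepsilon_t|^2_{\Omega^\ell}-\operatorname{tr}(\Omega^\ell W).$$
Suppose $u_t=K^\ell z_t$ with $\ell\in\mathcal I$ and $z_t=O_*(1)$. Expanding $|z_{t+1}|^2_{Y^\ell}$ and using the equation for $Y^\ell$ gives
$$c_t+r_{t+1}=\ell+|z_t|^2_{Y^\ell}-|z_{t+1}|^2_{Y^\ell}+\xi_{t+1}(\ell,z_t)+O_*(\rho^t).\tag{14}$$
The error comes from replacing $H_{t+1}$ by $H$. The variables $\xi_t^\circ=\xi_t(\lambda,z^\circ_{t-1})$ are martingale differences of size $O_*(1)$, and
$$M_T^\circ=\lambda T+\sum_{t=1}^{T-1}\xi_t^\circ+O_*(1),\qquad\mathbb E[(\xi_t^\circ)^2]=\sigma^2+O(\rho^t).\tag{15}$$
Equations (13) and (15) involve only the fixed gain $K$ and do not use Assumption 2.

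**Lemma 3.** *Let $(\phi_t)_{t<T}$ be adapted, with $\phi_t=O_*(\theta_t^{1/2})$ and $\phi_t-\phi_{t-1}=O_*(\theta_t)$. Then*
$$\sum_{t<T}\mathbb E\big[\phi_t^2|Nz_t^\circ|^2_{\Lambda^{-1}}\big]=\kappa\sum_{t<T}\mathbb E[\phi_t^2]+O(1).$$

*Proof.* Let $Z=N^\top\Lambda^{-1}N+F^\top ZF$. Then $\kappa=\operatorname{tr}(\mathcal D^\top Z\mathcal DW)$, so
$$|Nz_t^\circ|^2_{\Lambda^{-1}}-\kappa=|z_t^\circ|_Z^2-\mathbb E\big[|z_{t+1}^\circ|_Z^2\mid\mathcal F_t\big]+O(\rho^t).$$
Multiply by $\phi_t^2$, take expectations and sum by parts. The result is $O(1)$ because $\phi_t^2-\phi_{t-1}^2=O_*(\theta_t^{3/2})$. ∎

### B.2 Lower bound for every policy

We test $M_T$ against a bounded martingale that does not depend on the policy.

*Step 1: the martingale.* Fix a constant $\delta>0$, to be chosen in Step 3. Let $\psi_t$ be $\theta_t\xi_t^\circ/(2\kappa)$ clipped to $[-\delta,\delta]$. Set $\Theta_0=0$ and
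$$\Theta_t=\Theta_{t-1}+\mathbf 1\{|\Theta_{t-1}|\le\delta\}\big(\psi_t-\mathbb E[\psi_t\mid\mathcal F_{t-1}]\big),\qquad1\le t<T.$$
This martingale satisfies $|\Theta_t|\le3\delta$ and has increments $O_*(\theta_t)$. By (1), $\Theta_t=O_*(\theta_t^{1/2})$. By Markov's inequality, the probability that the indicator vanishes or the clipping acts at time $t$ is $O(\theta_t^k)$ for every $k$. Therefore
$$\Theta_t-\Theta_{t-1}=\frac{\theta_t\xi_t^\circ}{2\kappa}+O_*(\theta_t^2),\qquad\mathbb E[\Theta_t^2]\le\frac{\sigma^2\theta_t}{4\kappa^2}+O(\theta_t^2).$$
Write $\Theta=\Theta_{T-1}$. Equation (15) and Lemma 3 give
$$\mathbb E[\Theta M_T^\circ]=\frac{\sigma^2}{2\kappa}\log T+O(1),\qquad\sum_{t<T}\mathbb E\big[\Theta_t^2|Nz_t^\circ|^2_{\Lambda^{-1}}\big]\le\frac{\sigma^2}{4\kappa}\log T+O(1).\tag{16}$$
Since $\mathbb E[\Theta]=0$,
$$\alpha\operatorname{Var}[M_T]\ge\mathbb E[\Theta M_T]-\frac{\mathbb E[\Theta^2]}{4\alpha}=\mathbb E[\Theta M_T]-O(1).\tag{17}$$

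*Step 2: the effect of the policy.* Let $\tilde u_t=K\tilde z_t+g_t$ and $q_t=|\tilde z_t|^2_{Q_0}+|\tilde u_t|_R^2$. The definitions of $Y$ and $N$ give
$$(z_t^\circ)^\top Q_0\tilde z_t+(Kz_t^\circ)^\top R\tilde u_t=(z_t^\circ)^\top Y\tilde z_t-(Fz_t^\circ)^\top Y\tilde z_{t+1}+g_t^\top Nz_t^\circ.$$
Summing, and writing $\tilde p=p-p^\circ$, we obtain the exact identity
$$M_T-M_T^\circ=\sum_{t<T}\big(2g_t^\top Nz_t^\circ+q_t\big)+\sum_{t=1}^{T-1}m_t-2(Fz_{T-1}^\circ)^\top Y\tilde z_T,\tag{18}$$
where $m_t=2\varepsilon_t^\top(\mathcal D_t^\top Y\tilde z_t+S^\top\tilde p_{t-1})$. The $m_t$ are martingale differences because $\tilde z_t$ is $\mathcal F_{t-1}$-measurable.

*Step 3: completing the square.* Split $g_t=g_t^*+b_t$, where $g_t^*=-\Theta_t\Lambda^{-1}Nz_t^\circ$. Let $z^*$ and $\zeta$ be the responses to $g^*$ and $b$, and put $D=\mathbb E\sum|b_t|^2$. Then $g_t^*$ and $z_t^*$ are $O_*(\theta_t^{1/2})$ for $t<T$, and $z_T^*=O_*(1)$.

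We multiply (18) by $\Theta$ and take expectations. In a product with an $\mathcal F_t$-measurable factor, $\Theta$ may be replaced by $\Theta_t$.

(i) The linear terms combine with the energy term of (11):
$$|g_t|_\Lambda^2+2\Theta_tg_t^\top Nz_t^\circ=|b_t|_\Lambda^2-\Theta_t^2|Nz_t^\circ|^2_{\Lambda^{-1}}.$$

(ii) The quantity $q_t$ is at most a constant times $|z_t^*|^2+|g_t^*|^2+|\zeta_t|^2+|b_t|^2$. The first two terms contribute $O(\theta_t^{3/2})$ to $\mathbb E|\Theta_tq_t|$. For the other two we use $|\Theta_t|\le3\delta$. Thus
$$\sum_t\mathbb E[\Theta_tq_t]\ge-L_1\delta D-O(1),$$
with $L_1>0$ independent of $\delta$.

(iii) We have
$$\mathbb E[\Theta m_t]=\mathbb E[(\Theta_t-\Theta_{t-1})m_t]=O\big(\theta_t(\theta_t^{1/2}+\|\zeta_t\|_2+\|\zeta_{t-1}\|_2)\big).$$
By the Cauchy–Schwarz inequality, these terms sum to $O(1+\sqrt D)$.

(iv) The last term of (18) contributes $O(1+\sqrt D)$. Also, $\mathbb E|z_T|_P^2=\mathbb E|\zeta_T|_P^2+O(1+\sqrt D)$.

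Choose $\delta=L_0/(2L_1)$. Combining (11), (12), (16), (17) and (i)–(iv) gives
$$J_T-Tj\ge\Big(\frac{\sigma^2}{2\kappa}-\frac{\sigma^2}{4\kappa}\Big)\log T+\frac{L_0}{2}D-O(1+\sqrt D)\ge\frac{\sigma^2}{4\kappa}\log T-O(1).$$
No constant depends on the policy, so the lower bound in (8) follows.

### B.3 Analysis of Algorithm 1

**Lemma 4.** *Under Algorithm 1, uniformly in $\ell_0$, we have $z_t=O_*(1)$ and $\ell_t-\ell_{t-1}=O_*(\theta_t)$. With $\xi_i=\xi_i(\ell_{i-1},z_{i-1})$,*
$$\ell_t-\ell_0=-\sum_{i=1}^t\theta_i\xi_i+O_*(\theta_t)=O_*(\theta_t^{1/2}),\qquad t<T,\tag{19}$$
$$M_t=t\ell_0+O_*\big(\sqrt{T-t+1}\big),\qquad t\le T.\tag{20}$$
*The same holds, with shifted indices and $M_{t_0+t}-M_{t_0}$ in place of $M_t$, if the algorithm starts at a time $t_0$ with $z_{t_0}=O_*(1)$.*

*Proof.* By the choice of $\mathcal I$, we have $|z_{t+1}|_P\le\rho|z_t|_P+O(|\varepsilon_{t+1}|)$. Hence $z_t$ and $s_t$ are $O_*(1)$, and $\ell_t-\ell_{t-1}=O_*(\theta_t)$. Since $Y^\ell$ is Lipschitz in $\ell$, (14) gives $s_t=\xi_t+O_*(\theta_t+\rho^t)$. The $\xi_t$ are martingale differences, so by (1),
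$$\sum_{i\le t}\theta_i|s_i-\xi_i|=O_*(\theta_t),\qquad\max_{t'\le t}\Big|\sum_{i\le t'}\theta_is_i\Big|=O_*(\theta_t^{1/2}).$$

Let $\tau$ be the first $t$ for which the proposal for $\ell_t$ is rejected, with $\tau=\infty$ if there is none. For $t<\tau$ we have $\ell_t=\ell_0-\sum_{i\le t}\theta_is_i$. If $\tau\le t$, the maximum above exceeds $\delta_0/2$. Therefore $\mathbb P(\tau\le t)=O(\theta_t^k)$ for every $k$, and (19) follows.

Now consider
$$E_t=\sum_{i<t}(\ell_i+s_{i+1})+(T-t)\ell_t.$$
We have $E_0=T\ell_0$ and $E_t-E_{t-1}=s_t\mathbf 1\{\tau\le t\}=O_*(\theta_t^2)$. Thus $E_t=T\ell_0+O_*(1)$. The quadratic terms in the definition of $s_{i+1}$ telescope, so $\sum_{i<t}(\ell_i+s_{i+1})=M_t+O_*(1)$. With (19), this proves (20) for $t<T$. The case $t=T$ follows from $M_T-M_{T-1}=O_*(1)$.

The argument used the initial state only through its moments, which gives the last claim. ∎

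### B.4 Upper bound and the constrained problem

Take $\ell_0=\lambda+O(1/T)$ and put $\phi_t=\ell_t-\lambda$. By Lemma 4, $\phi_t$ and $g_t=(K^{\ell_t}-K)z_t$ are $O_*(\theta_t^{1/2})$. The same bound then holds for $z_t-z_t^\circ$ and for $\xi_t-\xi_t^\circ$. From (15) and (19),
$$\mathbb E[\phi_t^2]\le\sigma^2\theta_t+O(\theta_t^{3/2}).$$
Lemma 2 gives $dK^\ell/d\ell=\Lambda^{-1}N/(2\kappa)$ at $\ell=\lambda$, so
$$g_t=\frac{\phi_t}{2\kappa}\Lambda^{-1}Nz_t^\circ+O_*(\theta_t).$$
By Lemma 3,
$$\mathbb E\sum_{t<T}|g_t|_\Lambda^2=\frac1{4\kappa}\sum_{t<T}\mathbb E[\phi_t^2]+O(1)\le\frac{\sigma^2}{4\kappa}\log T+O(1).$$
By (20), $\operatorname{Var}[M_T]=O(1)$. The terminal terms in (11) are also $O(1)$. This proves (8).

If $\mathbb E[G_T]\le\lambda T$, then $\operatorname{Var}[G_T]\ge(J_T^*(\alpha)-\lambda T)/\alpha$. This is the lower bound in (9), because $(j-\lambda)/\alpha=f(\lambda)$ and $1/(4\alpha\kappa)=f''(\lambda)/2$.

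Conversely, (20) gives $|\mathbb E[G_T]-T\ell_0|\le L$ with $L$ independent of $\ell_0$. For large $T$, take $\ell_0=\lambda-L/T$. Then $\lambda T-2L\le\mathbb E[G_T]\le\lambda T$, and $\operatorname{Var}[G_T]=(J_T-\mathbb E[G_T])/\alpha$ matches the lower bound up to $O(1)$. ∎

## Appendix C: Proof of Proposition 2

Condition on the seed. Write $\varepsilon_t=\Gamma\iota_t$, where the $\iota_t$ are the innovations normalized to be standard Gaussian and $\Gamma\Gamma^\top=W$. For an affine policy, $M_T$ is a polynomial of degree at most two in $\iota_0,\dots,\iota_{T-1}$. Let $\mathbf M$ be the symmetric matrix of its quadratic part. The conditional variance of $M_T$ is at least $2\|\mathbf M\|_F^2\ge2\sum_t\|\mathbf M_{tt}\|_F^2$.

Consider the block $\mathbf M_{tt}$. The term $c_t$ contributes at least $\Gamma^\top Q\Gamma$, and $r_t$ contributes $\Gamma^\top(H_t-Q)\Gamma$. The other $c_s$ contribute positive semidefinite matrices, and the other $r_s$ contribute nothing. Hence $\mathbf M_{tt}\succeq\Gamma^\top H_t\Gamma\succeq0$, and
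$$\operatorname{Var}[M_T]\ge2\sum_{t<T}\operatorname{tr}((H_tW)^2)=2T\operatorname{tr}((HW)^2)-O(1).$$
Now apply (13). Finally, $W=0$ would give $X=0$ and $\kappa=0$. Under Assumption 2 the trace is therefore positive, since $H\succ0$. ∎

## Appendix D: Proof of Theorem 3

Let $Z_T=(M_T-\lambda T)/\sqrt T$ and $\mathcal V_T=\operatorname{Var}[G_T\mid\mathcal F_{T-1}]$. The conditional calculations in the proof of Theorem 1 hold for every policy, because the inputs are known given $\mathcal F_{T-1}$.

*Step 1: conditional normality.* By (3) and Lemma 1, $(e_t)$ is a stable moving average of an i.i.d. Gaussian sequence. The covariance of $(e_0,\dots,e_{T-1})$ thus has operator norm $O(1)$, and so does its conditional covariance given $\mathcal F_{T-1}$. After diagonalization, the conditional law of $G_T-M_T$ is that of
$$\sum_i\big(b_i\zeta_i+\omega_i(\zeta_i^2-1)\big).$$
Here the $\zeta_i$ are independent standard Gaussians, $\omega_i=O(1)$, and $\mathcal V_T=\sum_i(b_i^2+2\omega_i^2)$. For small $u$, one summand has log-characteristic function
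$$-\mathrm iu\omega-\tfrac12\log(1-2\mathrm iu\omega)-\frac{u^2b^2}{2(1-2\mathrm iu\omega)}=-\frac{u^2}{2}(b^2+2\omega^2)(1+O(|u|)).$$
Take $u=s/\sqrt T$ with $s$ fixed. Since $ve^{-v/2}$ is bounded for $v\ge0$, we get, uniformly over policies,
$$\mathbb E\,e^{\mathrm is(G_T-\lambda T)/\sqrt T}=\mathbb E\exp\Big(\mathrm isZ_T-\frac{s^2\mathcal V_T}{2T}\Big)+o(1).\tag{21}$$

*Step 2: the frontier holds in probability.* Suppose that
$$\mathbb E\sum_{t<T}(|z_t|^2+|u_t|^2)=O(T).\tag{22}$$
Then $\mathbb E[\mathcal V_T]=O(T)$. We claim that
$$M_T+\alpha\mathcal V_T\ge Tj-O_{\mathbb P}(\sqrt T).\tag{23}$$
By (7) and conditional orthogonality,
$$\mathcal V_T\ge\sum_{t\le T-2}(4|p_t|_\Delta^2+\chi_t)+\mathbb E[R_1+R_2\mid\mathcal F_{T-1}].$$
Here $R_1=8\sum_{t\le T-2}p_t^\top\Delta H_tSe_{t+1}$, and $R_2$ is the centered version of $4\sum_{t\le T-2}|H_tSe_{t+1}|^2_\Delta$.

The covariance bound in Step 1 gives $\|R_2\|_2=O(\sqrt T)$. By (3),
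$$\mathbb E[e_{t+1}\mid\mathcal F_{T-1}]=\sum_{k=0}^{T-2-t}S^k\varepsilon_{t+1+k}.$$
For each $k$, the sum $\sum_tp_t^\top\Delta H_tS^{k+1}\varepsilon_{t+1+k}$ has orthogonal terms and $L^2$ norm $O(\rho^k\sqrt T)$. Hence $\mathbb E[R_1\mid\mathcal F_{T-1}]$ has $L^2$ norm $O(\sqrt T)$. The martingale $\sum_tr_t$ obeys the same bound.

By (22), there is a deterministic $T'\in[T-1-\sqrt T,\,T-1]$ with $\mathbb E|z_{T'}|^2=O(\sqrt T)$. Dropping nonnegative terms and using (10), we find
$$\begin{aligned}M_T+\alpha\mathcal V_T\ge{}&T(\operatorname{tr}(Q\bar\Pi)+\alpha\chi)-|z_{T'}|_P^2\\&+\sum_{t<T'}\big(|z_{t+1}|_P^2-|\mathcal Az_t+\mathcal Bu_t|_P^2\big)-O_{\mathbb P}(\sqrt T).\end{aligned}$$
The last sum equals $T'\operatorname{tr}(\mathcal D^\top P\mathcal DW)+O(1)$ plus a martingale of $L^2$ norm $O(\sqrt T)$. This proves (23).

*Step 3: statement 1 implies statement 2.* We first arrange (22). Stability of $S$ and (4) give the pathwise bound
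$$\sum_{t<T}(|z_t|^2+|u_t|^2)=O\Big(G_T+\sum_{t<T}(|\bar e_t|^2+|\varepsilon_t|^2)\Big).$$
The expression inside $O(\cdot)$, divided by $T$, converges in probability to a constant. For a large constant $L$, the left side is therefore at most $LT$ with probability tending to one.

Modify the policy so that it switches permanently to $u_t=Kz_t$ at the first time the running sum would exceed $LT$. The limit law is unchanged. By stability of $F$, the modified sum is pathwise $O(T+|z_0|^2+\sum_{t<T}|\varepsilon_t|^2)$, so (22) holds.

Now $\mathbb E(G_T-M_T)^2=\mathbb E[\mathcal V_T]=O(T)$, so $(Z_T,\mathcal V_T/T)$ is tight. Let $(Z,V)$ be a subsequential limit in distribution. By (23), $V\ge(j-\lambda)/\alpha=f(\lambda)$ almost surely. By (21), the characteristic function of $\mu$ is
$$e^{-s^2f(\lambda)/2}\;\mathbb E\,e^{\mathrm isZ-s^2(V-f(\lambda))/2}.$$
The second factor is the characteristic function of $Z+\sqrt{V-f(\lambda)}\,\zeta$, where $\zeta$ is an independent standard Gaussian. Its law is the required $\nu$.

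*Step 4: statement 2 implies statement 1.* Draw $Z\sim\nu$ from the seed. For large $T$, run Algorithm 1 with
$$\ell_0=\lambda+T^{-1/2}Z\,\mathbf 1\{|Z|\le T^{1/4}\}.$$
By Lemma 4, (22) holds and $Z_T\to Z$ in probability. Also $z_t-z_t^\circ=O_*(\theta_t^{1/2}+T^{-1/4})$, so (6) gives $\mathbb E[\mathcal V_T]/T\to f(\lambda)$.

By (23) and bounded convergence, $\mathbb E(f(\lambda)-\mathcal V_T/T)_+\to0$. These two limits imply $\mathcal V_T/T\to f(\lambda)$ in $L^1$. Equation (21) now gives the limit law $\mathcal N(0,f(\lambda))*\nu$. Taking $Z=0$ proves the last claim of the theorem. ∎

## Appendix E: Proof of Theorem 4

Put $T_\gamma=1/(1-\gamma)$, $\alpha_t=\alpha\gamma^t$, and
$$\mathcal L_t(\beta)=|z_t|^2_{Q_\beta}+|u_t|_R^2+\operatorname{tr}(Q\bar\Pi)+\beta\chi.$$

*Step 1: decomposition.* Consider policies with $G^\gamma\in L^2$ and $\mathbb E[G^\gamma]=O(T_\gamma)$. By (4) and stability of $S$,
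$$\sum_t\gamma^t\,\mathbb E(|z_t|^2+|u_t|^2)=O(T_\gamma).\tag{24}$$
Multiplying (5) by $\gamma^t$ and summing in $L^1$ gives
$$G^\gamma=M^\gamma+\sum_t\gamma^{t+1}d_t+(1-\gamma)\sum_t\gamma^ta_t,\qquad M^\gamma=\sum_t\gamma^t(c_t+r_t).$$
Since $\|a_t\|_2=O(1+\|p_t\|_2)$, the last term has $L^2$ norm $O(1)$ by (24) and Jensen's inequality. The middle term is orthogonal to $L^2(\mathcal F_\infty)$, and its variance is
$$\sum_t\gamma^{2t+2}(4\mathbb E|p_t|_\Delta^2+\chi_t)=O(T_\gamma).$$
So if either $G^\gamma$ or $M^\gamma$ has variance $O(T_\gamma)$, both do, and
$$\mathbb E[G^\gamma]+\alpha\operatorname{Var}[G^\gamma]=\sum_t\gamma^t\,\mathbb E\mathcal L_t(\alpha_t)+\alpha\operatorname{Var}[M^\gamma]+O(T_\gamma^{1/2}).\tag{25}$$

*Step 2: lower bound.* It suffices to consider policies whose objective is $O(T_\gamma)$, so (24) and (25) apply. By (10),
$$\mathbb E\mathcal L_t(\alpha_t)\ge j(\alpha_t)+\mathbb E|z_t|^2_{P_{\alpha_t}}-\mathbb E|z_{t+1}|^2_{P_{\alpha_t}}-O(\rho^t).$$
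Smoothness on $[0,\alpha]$ gives $\gamma^tP_{\alpha_t}-\gamma^{t-1}P_{\alpha_{t-1}}=O(\gamma^t/T_\gamma)$. Summing by parts and using (24), the objective is at least $\sum_t\gamma^tj(\alpha_t)-O(T_\gamma^{1/2})$. After division by $T_\gamma$, this Riemann sum tends to $\int_0^1j(\alpha s)\,ds$.

*Step 3: upper bound.* Fix a positive integer $k$ and divide time into blocks of length $T=\lceil T_\gamma^{2/3}\rceil$. For the block starting at $t_0$, let $\beta$ be the least element of $\{\alpha/k,2\alpha/k,\dots,\alpha\}$ with $\beta\ge\alpha_{t_0}$. On this block, run Algorithm 1 for the coefficient $\beta$ with target $\lambda(\beta)$, without resetting $z$.

Only $k$ coefficients occur, and for large $T$ each block contracts its initial state. Hence $z_t=O_*(1)$, and Lemma 4 holds uniformly over the blocks. By (10) and (19), the sum of $\mathbb E\mathcal L_t(\beta)$ over a block is $Tj(\beta)+O(\log T)$. Both $\mathcal L_t$ and $j$ are nonnegative and nondecreasing in $\beta$, so
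$$\sum_t\gamma^t\,\mathbb E\mathcal L_t(\alpha_t)\le T_\gamma\Big(\int_0^1j(\alpha s+\alpha/k)\,ds+o(1)\Big).$$

By (20) and summation by parts, a block contributes to $M^\gamma$ a deterministic amount plus
$$\gamma^{t_0}O_*(1+T^{3/2}/T_\gamma)=O_*(\gamma^{t_0}).$$
Adding the $L^2$ norms over the blocks gives $\operatorname{Var}[M^\gamma]=O((T_\gamma/T)^2)=O(T_\gamma^{2/3})$. Insert both estimates in (25), let $\gamma\uparrow1$, and then let $k\to\infty$. ∎
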